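\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KEP}{\textsc{Kidney Exchange}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\be}{\mathbf e}
\newcommand{\bb}{\mathbf b}

\title{A Short Proof of the Deterministic $O^*(4^{t+o(t)})$ Bound\\ for Kidney Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\KEP{} asks whether vertex-disjoint cycles and altruist-initiated chains,
subject to given length caps, can serve at least $t$ recipients. Nguyen
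recently showed that this can be decided deterministically in
$2^{2t+O(\sqrt t\log^2t)}n^{O(1)}$ time. We give a short, self-contained
proof of that theorem, with the slightly better bound
\[
   2^{2t+O(\sqrt t\log t)}n^{O(1)}.
\]
The main simplification is that no algorithm for long directed cycles is
needed. If every solution has more than $2t$ vertices, then all smallest
solutions are single cycles. They enter the characteristic polynomial of the
adjacency matrix with the same sign, so this case takes polynomial time.

A solution with at most $2t$ vertices is a short word without repeated letters
accepted by a polynomial-size automaton. We detect such words with one marking
rule, a stripped-down Boolean form of Nederlof's dynamic representative sets,
which we prove correct from first principles.
\end{abstract}
\noindent\textbf{Keywords:} kidney exchange, parameterized algorithms,
characteristic polynomial, universal sets, derandomization.

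\section{Introduction}
\label{sec:introduction}

In a kidney exchange, transplants are organized along disjoint cycles and
chains of a compatibility digraph, and the lengths of both are capped. Whether
at least $t$ patients can be served is decidable in randomized $O^*(4^t)$ time
\cite{HLSS}. Nguyen \cite{Nguyen} reached the same base deterministically,
with running time $2^{2t+O(\sqrt t\log^2t)}n^{O(1)}$. We give a simpler proof
of this theorem, for arbitrary caps, and obtain the running time
\begin{equation}
   2^{2t+O(\sqrt t\log t)}n^{O(1)}.
   \label{eq:main}
\end{equation}

The first difficulty is that a solution may be one very long cycle. Nguyen
deals with it beforehand, by computing the shortest cycle with at least $t$
vertices. This takes weighted path gadgets, a family of $4^{t+o(t)}$ vertex
bipartitions and two shortcut arguments. We reverse the order, and consider
long cycles only when there is no solution \emph{of any shape} on at most $2t$
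vertices. This hypothesis makes the problem easy. If $M$ is the adjacency
matrix, the coefficient of $z^r$ in $\det(I-zM)$ counts the cycle packings on
$r$ vertices, with a factor $-1$ for each cycle. When $r>2t$ is the smallest
size of a solution, each of these packings is a single cycle, and nothing
cancels.

The second difficulty is to detect solutions on at most $2t$ vertices while
paying only a factor of about $2$ per vertex. An automaton reading the
vertices of a packing can check everything except that they are distinct. For
distinctness we use Nederlof's idea \cite{Nederlof}, as Nguyen does. We do not
invoke the data structure, however: the part we need comes down to one rule
and two short inductions.

\paragraph{Contributions.}
The new ingredient is the polynomial-time coefficient test of
Theorem~\ref{thm:coefficient}, which makes all preprocessing of long chains and
cycles unnecessary. The remaining ingredients are known ideas, cut down until
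they can be proved in full here. The only outside facts used are Bertrand's
postulate and Newton's identities. Nguyen's paper also contains a
shortest-long-cycle theorem for general digraphs and weighted extensions of the
main theorem; we neither use nor reprove those.

\paragraph{Context and organization.}
Section~\ref{sec:related} traces the ideas to their sources, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:long} treats large
solutions and Sections~\ref{sec:automaton}--\ref{sec:marking} treat small ones.
Section~\ref{sec:main} combines the two tests.

\section{Related Work}
\label{sec:related}

\paragraph{Parameterized Kidney Exchange.}
The first fixed-parameter algorithm in $t$ is due to Maiti and Dey
\cite{MaitiDey}. The deterministic base then fell to $14.34$ \cite{HLSS}, to
$6.855$ \cite{TianXiao} and to $4+o(1)$ \cite{Nguyen}. The last two algorithms
both begin with a shortest-long-cycle computation. Tian and Xiao take it from
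Fomin et al.\ \cite{FLPS}, and Nguyen builds it from the work of Zehavi
\cite{Zehavi} and Nederlof \cite{Nederlof}. Our Lemma~\ref{lem:minimum} is a
variant of the $2t$-vertex witness bound in \cite{TianXiao}, and the states of
our automaton are essentially the indices of the dynamic program there.

\paragraph{Determinants and cycles.}
The expansion of the characteristic polynomial in cycle packings is classical
\cite{Sachs}. Cygan, Gabow and Sankowski \cite{CGS} read the length of a
shortest cycle from the lowest nontrivial term of such a determinant. We apply
this principle to the lowest term of degree at least $t$. We have not found
this application in earlier work.

\paragraph{Representative sets and automata.}
Phrasing path problems in terms of automata and words with distinct letters
follows Ben-Basat and Gabizon \cite{BG}. Theorem~\ref{thm:words}, with
$\log^2k$ in place of $\log k$, follows from Nederlof's dynamic representative
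sets \cite{Nederlof}, and the plan of its proof is his: hash the universe, split
it into $\sqrt k$ blocks, take a product of universal families, and update one
block at a time under a two-sided invariant. Our marking rule expresses his
semiring inversion step directly in terms of sets, with no matrix
factorization. The logarithm is saved merely by building the universal
families greedily.

\section{Preliminaries}
\label{sec:prelim}

An instance of \KEP{} consists of a loopless digraph $G=(V,A)$ on
$V=[n]=\{1,\dots,n\}$, a set $B\subseteq V$ of altruists, which have no
incoming arcs, integer caps $\ell_p,\ell_c\ge0$, and an integer target $t\ge1$.
Paths and cycles are directed and simple, and their length is their number of
arcs. A \emph{chain} is a path starting in $B$. We allow chains of length
zero, which does not affect the problem. No cycle meets $B$.

A \emph{feasible packing} $\cD$ is a set of vertex-disjoint chains of length at
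most $\ell_p$ and cycles of length at most $\ell_c$. Its number of arcs
$c(\cD)$ is the number of transplants, and its \emph{size} is its number of
vertices. A \emph{solution} is a feasible packing with $c(\cD)\ge t$. The task
is to decide whether one exists. The notation $O^*$ hides factors polynomial
in the input size.

\subsection{Hashing and universal families}

We use two standard constructions and include their proofs.

\begin{lemma}[Hashing \cite{FKS}]
\label{lem:hash}
In time polynomial in $n$ and $k$, one can list at most $2n$ maps
$[n]\to\{0,\dots,k^2-1\}$ such that every subset of $[n]$ with at most $k$
elements is mapped injectively by one of them.
\end{lemma}

\begin{proof}
Take a prime $n<\rho\le2n$ and the maps
$x\mapsto(\alpha x\bmod\rho)\bmod k^2$ for $1\le\alpha<\rho$. If $x\ne y$
collide, then $\alpha(x-y)$ is congruent modulo $\rho$ to a nonzero multiple of
$k^2$ of absolute value less than $\rho$. So each pair collides for at most
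$2(\rho-1)/k^2$ values of $\alpha$, and $\binom k2$ pairs rule out fewer than
$\rho-1$ values.
\end{proof}

A set $Z$ \emph{separates} a pair $(X,Y)$ if $X\subseteq Z$ and
$Y\cap Z=\varnothing$. A family of subsets of $W$ is \emph{$b$-universal} if
every pair of disjoint sets $X,Y\subseteq W$ with $|X|+|Y|\le b$ is separated
by some member.

\begin{lemma}[Greedy universal families; see \cite{NSS}]
\label{lem:universal}
Let $b\ge1$, $m\ge2$ and $|W|\le m$. A $b$-universal family on $W$ with at
most $2^bb\ln(2m+1)+1$ members can be constructed deterministically in
$m^{O(b)}$ time.
\end{lemma}

\begin{proof}
There are at most $(2m+1)^b$ pairs, and a uniformly random subset of $W$
separates each with probability at least $2^{-b}$. Deciding the elements one at
a time by conditional expectations, we find in $m^{O(b)}$ time a set that
separates at least a $2^{-b}$ fraction of the pairs not yet separated. After
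$j$ such rounds at most $(2m+1)^be^{-j/2^b}$ pairs remain, which is less than
one once $j>2^bb\ln(2m+1)$.
\end{proof}

\section{Long Cycles and the Characteristic Polynomial}
\label{sec:long}

Let $M$ be the $0/1$ adjacency matrix of $G$, and write
\[
   \det(I-zM)=\sum_{r\ge0}a_rz^r .
\]
The integers $a_0=1,a_1,\dots,a_n$ can be computed in polynomial time from
Newton's identities $ra_r=-\sum_{j=1}^ra_{r-j}\operatorname{tr}(M^j)$, in which
all numbers have $O(n\log n)$ bits. For $r>n$ we have $a_r=0$.

\begin{theorem}[Coefficient test]
\label{thm:coefficient}
If $a_r\ne0$ for some $r$ with $t\le r\le\ell_c$, then a solution exists.
Conversely, if a solution exists but none has size at most $2t$, then
$a_r\ne0$ for some such $r$.
\end{theorem}

The converse rests on the shape of the smallest solutions.

\begin{lemma}[Smallest solutions]
\label{lem:minimum}
If the minimum size of a solution is $r>2t$, then every solution of size $r$
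is a single cycle.
\end{lemma}

\begin{proof}
Let $\cD$ be a solution of size $r$. By minimality it has no chain of length
zero. Each component therefore has at most twice as many vertices as arcs, and
$c(\cD)\ge r/2>t$. If $\cD$ contained a chain, deleting the last vertex of that
chain would leave a smaller solution. So $\cD$ consists of cycles, and
$c(\cD)=r$. If there were two or more, deleting a shortest one would leave at
least $r/2>t$ arcs, again giving a smaller solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coefficient}]
Expand $\det(I-zM)$ over the permutations of $V$. Since $G$ has no loops, a
fixed point contributes the factor $1$. A permutation cycle of length
$\ell\ge2$ contributes, together with its sign, the factor
$(-1)^{\ell-1}(-z)^\ell=-z^\ell$ if it is a cycle of $G$, and $0$ otherwise.
Hence
\begin{equation}
   a_r=\sum_{\cC}(-1)^{\text{number of cycles in }\cC},
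   \label{eq:coefficient}
\end{equation}
where $\cC$ ranges over the sets of vertex-disjoint cycles of $G$ with $r$
vertices in total. When $t\le r\le\ell_c$, every such $\cC$ is a solution: it
has $r\ge t$ arcs, and each of its cycles has length at most $r\le\ell_c$. This
proves the first statement.

For the converse, let $r>2t$ be the minimum size of a solution. By
Lemma~\ref{lem:minimum}, some solution is a cycle of length $r$. Thus
$t\le r\le\ell_c$, and the sum \eqref{eq:coefficient} is not empty. Every $\cC$
in it is a solution of size $r$, and so is a single cycle, by
Lemma~\ref{lem:minimum} again. All terms equal $-1$, and $a_r<0$.
\end{proof}

\section{The Packing Automaton}
\label{sec:automaton}

We define a nondeterministic automaton $\cA_G$ over the alphabet $V$ that reads
a packing one component after another. Its states are the initial state $q_0$
and the tuples $(j,\ell,v,u)$ with $0\le j,\ell\le n$ and $v,u\in V$. Such a
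tuple records that the earlier components have $j$ arcs in total and that the
current one has gone from $v$ to $u$ along $\ell$ arcs. The following states
are \emph{complete}:
\begin{itemize}
\item $q_0$, with \emph{total} $0$;
\item $(j,\ell,v,u)$ with $v\in B$ and $\ell\le\ell_p$, with total $j+\ell$;
\item $(j,\ell,v,u)$ with $(u,v)\in A$ and $\ell+1\le\ell_c$, with total
      $j+\ell+1$.
\end{itemize}
The last two cases exclude each other, since no arc enters $B$. The accepting
states are the complete states with total at least $t$. There are two kinds of
transition, each present whenever its target is a state:
\begin{align}
   q&\xrightarrow{\ x\ }(j,0,x,x)
      &&\text{if $q$ is complete with total $j$,}
      \label{eq:start}\\
   (j,\ell,v,u)&\xrightarrow{\ x\ }(j,\ell+1,v,x)
      &&\text{if $(u,x)\in A$.}
      \label{eq:extend}
\end{align}
Call a word \emph{simple} if no letter occurs in it twice.

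\begin{lemma}[Packings as words]
\label{lem:automaton}
The automaton $\cA_G$ accepts a simple word of length $r$ if and only if there
is a solution of size $r$.
\end{lemma}

\begin{proof}
Cut an accepting run on a simple word before each transition
\eqref{eq:start}. The pieces spell vertex-disjoint paths. Each piece ends in a
complete state, so its path is a chain of length at most $\ell_p$ or closes to
a cycle of length at most $\ell_c$. The final total counts the arcs of these
components and is at least $t$.

Conversely, list the components of a solution in any order, reading each chain
from its altruist and each cycle from any of its vertices. Use
\eqref{eq:start} for the first vertex of each component and \eqref{eq:extend}
for the others. The counters stay in range because a packing has at most $n$
arcs, and the run accepts.
\end{proof}

\section{Detecting Simple Words}
\label{sec:marking}

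\begin{theorem}[Simple-word test, after Nederlof \cite{Nederlof}]
\label{thm:words}
There is a deterministic test that takes a nondeterministic automaton $\cA$
with $N$ states over the alphabet $[n]$ and an integer $k\ge2$, and runs in
$2^{k+O(\sqrt k\log k)}(N+n)^{O(1)}$ time. It succeeds if $\cA$ accepts a
simple word of length at most $k$, and fails if $\cA$ accepts no simple word.
\end{theorem}

Automata here have one initial state $q_0$, and every transition reads one
letter. Nothing is promised when $\cA$ accepts simple words but all are longer
than $k$. Either outcome will suit us in that case.

\subsection{The marking rule}

Put $b=\lceil\sqrt k\,\rceil$ and $U=\{0,\dots,k^2-1\}$. For now, fix an
automaton over the alphabet $U$ and a partition of $U$ into possibly empty
blocks $U_1,\dots,U_b$. For $X\subseteq U$ let
\[
   \pi(X)=(|X\cap U_1|,\dots,|X\cap U_b|).
\]
Vectors are compared coordinatewise, $\be_i$ is the $i$th unit vector, and
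$\bb=(b,\dots,b)$. Take a $b$-universal family $\cZ_i$ on each $U_i$ from
Lemma~\ref{lem:universal}, and let
\[
   \cZ=\{Z_1\cup\dots\cup Z_b: Z_i\in\cZ_i\text{ for all }i\}.
\]

We mark triples $(q,\bp,Z)$, where $q$ is a state, $\bp\in\{0,\dots,b\}^b$ and
$Z\in\cZ$. Informally, a mark says that $q$ appears reachable by a simple word
over $Z$ with $p_i$ letters in each $U_i$. First mark $(q_0,\mathbf0,Z)$ for
all $Z\in\cZ$. Then apply the following rule in order of increasing
$p_1+\dots+p_b$.

\begin{quote}
\textbf{Rule.} Let $q\xrightarrow{x}q'$ be a transition with $x\in Z\cap U_i$,
and let $p_i<b$. Mark $(q',\bp+\be_i,Z)$ if there is a set
$S\subseteq(Z\cap U_i)\setminus\{x\}$ with $|S|=p_i$ such that $(q,\bp,Z')$ is
marked for \emph{every} $Z'\in\cZ$ that contains $S$ and agrees with $Z$
outside $U_i$.
\end{quote}

\begin{lemma}[Marking invariant]
\label{lem:invariant}
\leavevmode
\begin{enumerate}
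\item[(a)] If a simple word with letter set $X$ leads from $q_0$ to $q$ and
$\pi(X)\le\bb$, then $(q,\pi(X),Z)$ is marked for every $Z\in\cZ$ containing
$X$.
\item[(b)] If $(q,\bp,Z)$ is marked, $Y\subseteq U\setminus Z$ and
$\bp+\pi(Y)\le\bb$, then some simple word with no letter in $Y$ leads from
$q_0$ to $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on the length of the word. The initial marks cover the
empty word. Suppose a word with letter set $X$ leads to $q$ and is extended by
a transition $q\xrightarrow{x}q'$, where $x\in U_i\setminus X$ and
$\pi(X)+\be_i\le\bb$. Given $Z\supseteq X\cup\{x\}$, take $S=X\cap U_i$. Every
$Z'\in\cZ$ that contains $S$ and agrees with $Z$ outside $U_i$ contains $X$, so
$(q,\pi(X),Z')$ is marked by induction. The rule therefore marks
$(q',\pi(X)+\be_i,Z)$.

(b) We use induction on the order of marking. For the initial marks, take the
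empty word. Suppose the rule marked $(q',\bp+\be_i,Z)$ using
$q\xrightarrow{x}q'$ and $S$, and let $Y\subseteq U\setminus Z$ satisfy
$\bp+\be_i+\pi(Y)\le\bb$. Put $Y'=Y\cup\{x\}$, so that $\bp+\pi(Y')\le\bb$. The
sets $S$ and $Y'\cap U_i$ are disjoint and have $p_i+|Y'\cap U_i|\le b$
elements together. Hence some $Z_i'\in\cZ_i$ separates them. The set
\[
   Z'=(Z\setminus U_i)\cup Z_i'\in\cZ
\]
contains $S$ and agrees with $Z$ outside $U_i$, so $(q,\bp,Z')$ was already
marked. It is also disjoint from $Y'$. By induction, some simple word with no
letter in $Y\cup\{x\}$ leads to $q$. Appending $x$ gives a simple word that
leads to $q'$. It has no letter in $Y$, because $x\in Z$.
\end{proof}

\subsection{The test and its running time}

\begin{proof}[Proof of Theorem~\ref{thm:words}]
Try every map $h\colon[n]\to U$ from Lemma~\ref{lem:hash} and every partition
of $U$ into $b$ consecutive, possibly empty, intervals. For each choice,
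replace every transition label $x$ of $\cA$ by $h(x)$ and compute the marks.
The test succeeds if some triple $(q,\bp,Z)$ with $q$ accepting is ever marked.

Suppose it succeeds. By Lemma~\ref{lem:invariant}(b) with $Y=\varnothing$, the
relabelled automaton has an accepting run with distinct labels. The original
labels of that run are then distinct too, so $\cA$ accepts a simple word.

Suppose $\cA$ accepts a simple word of length at most $k$. Some $h$ is
injective on its letters. Their image $X$ has at most $k\le b^2$ elements, so
$\pi(X)\le\bb$ for some partition into intervals. By universality in each
block, some $Z\in\cZ$ contains $X$. The test succeeds by
Lemma~\ref{lem:invariant}(a).

There are at most $2n(k^2+1)^b$ choices of a map and a partition. For each, the
families $\cZ_i$ take $k^{O(b)}$ time to build and have at most $2^bk^{O(1)}$
members, so $|\cZ|\le2^{b^2}k^{O(b)}$. For each transition and each $Z$, the
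rule examines at most $(b+1)^b$ vectors $\bp$, at most $(k^2+1)^b$ sets $S$ and
at most $|\cZ_i|$ sets $Z'$. All three numbers are $k^{O(b)}$. The total time
is $2^{b^2}k^{O(b)}(N+n)^{O(1)}$, and $b^2\le k+2\sqrt k+1$.
\end{proof}

\section{Main Result}
\label{sec:main}

\begin{theorem}[Deterministic Kidney Exchange]
\label{thm:main}
For arbitrary caps $\ell_p$ and $\ell_c$, Algorithm~\ref{alg:kep} decides
\KEP{} deterministically in
$2^{2t+O(\sqrt t\log t)}n^{O(1)}=O^*(4^{t+o(t)})$ time.
\end{theorem}

\begin{algorithm}[ht]
\caption{Kidney Exchange}
\label{alg:kep}
\begin{algorithmic}[1]
\Require An instance $(G,B,\ell_p,\ell_c,t)$
\State \textbf{if} the test of Theorem~\ref{thm:words} succeeds on $\cA_G$ with
       $k=2t$ \textbf{then return} YES
\State compute $\det(I-zM)=\sum_ra_rz^r$
\State \textbf{if} $a_r\ne0$ for some $r$ with $t\le r\le\min\{\ell_c,n\}$
       \textbf{then return} YES
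\State \textbf{return} NO
\end{algorithmic}
\end{algorithm}

\begin{proof}
A YES in line~1 is correct by Theorem~\ref{thm:words} and
Lemma~\ref{lem:automaton}, and a YES in line~3 is correct by
Theorem~\ref{thm:coefficient}. Now suppose a solution exists. If one has size
at most $2t$, then $\cA_G$ accepts a simple word of length at most $2t$, and
line~1 returns YES. If none does, the condition in line~3 holds by
Theorem~\ref{thm:coefficient}. Since $\cA_G$ has $O(n^4)$ states, line~1 runs
within the bound \eqref{eq:main}. The other lines take polynomial time.
\end{proof}

\paragraph{Where the simplification comes from.}
A shortest-long-cycle algorithm has to distinguish one long cycle from a union
of shorter ones, and in \eqref{eq:coefficient} these can cancel. In \KEP{} the
distinction is unnecessary, because a union of disjoint cycles with total
length in $[t,\ell_c]$ is itself a solution. If its length exceeds $2t$ and it
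has more than one cycle, it even contains a smaller solution. So the terms that
could cancel a smallest solution of size above $2t$ do not exist.

\section{Conclusion}
\label{sec:conclusion}

The deterministic $O^*(4^{t+o(t)})$ bound for \KEP{} follows from one
determinant and one marking rule. Only the search for solutions on at most $2t$
vertices takes exponential time. Consequently, a deterministic $O^*(\gamma^t)$
algorithm with $1\le\gamma<4$ for detecting such solutions would give the same
bound for the whole problem, without any progress on long directed cycles.
Whether a base below $4$ is possible, as asked in \cite{Nguyen}, is not settled
here.

\begin{thebibliography}{99}

\bibitem{BG}
R.~Ben-Basat and A.~Gabizon.
Relations between automata and the simple $k$-path problem.
arXiv:1401.5707, 2014.

\bibitem{CGS}
M.~Cygan, H.~N. Gabow, and P.~Sankowski.
Algorithmic applications of Baur--Strassen's theorem: Shortest cycles, diameter
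and matchings.
\emph{Journal of the ACM}, 62(4), 2015. arXiv:1204.1616.

\bibitem{FLPS}
F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh.
Efficient computation of representative families with applications in
parameterized and exact algorithms.
\emph{Journal of the ACM}, 63(4):29:1--29:60, 2016.

\bibitem{FKS}
M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time.
\emph{Journal of the ACM}, 31(3):538--544, 1984.

\bibitem{HLSS}
\'U.~H\'ebert-Johnson, D.~Lokshtanov, C.~Sonar, and V.~Surianarayanan.
Parameterized complexity of kidney exchange revisited.
In \emph{Proceedings of IJCAI}, pages 76--84, 2024.

\bibitem{MaitiDey}
A.~Maiti and P.~Dey.
Parameterized algorithms for kidney exchange.
In \emph{Proceedings of IJCAI}, pages 405--411, 2022.

\bibitem{NSS}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
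In \emph{Proceedings of FOCS}, pages 182--191, 1995.

\bibitem{Nederlof}
J.~Nederlof.
Weighted $k$-path and other problems in almost $O^*(2^k)$ deterministic time
via dynamic representative sets.
In \emph{Proceedings of FOCS 2025}, pages 2813--2824. arXiv:2512.08583.

\bibitem{Nguyen}
B.~T. Nguyen.
Kidney exchange in deterministic $O^*(4^{t+o(t)})$ time.
arXiv preprint, November 2026.

\bibitem{Sachs}
H.~Sachs.
Beziehungen zwischen den in einem Graphen enthaltenen Kreisen und seinem
charakteristischen Polynom.
\emph{Publicationes Mathematicae Debrecen}, 11:119--134, 1964.

\bibitem{TianXiao}
K.~Tian and M.~Xiao.
A faster deterministic algorithm for kidney exchange via representative set.
arXiv:2603.18471, 2026.

\bibitem{Zehavi}
M.~Zehavi.
A randomized algorithm for long directed cycle.
\emph{Information Processing Letters}, 116(6):419--422, 2016.

\end{thebibliography}
\end{document}
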